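# Layered Contrastive Learning for Nonparametric Density Estimation without Tail Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin (2026) showed that data-augmented noise contrastive estimation with deep ReLU networks recovers a $\beta$-Hölder density on the unit cube at the minimax rate, up to a factor $(\log n)^4$. On $\mathbb R^d$ their bound requires sub-exponential tails, and it loses a factor exponential in $d$ and a power of $\log n$ that grows with $d$. We remove these restrictions by running the contrastive procedure once for each dyadic level of the density and adding the fitted layers. The resulting estimator has expected $L_2$-risk $O(n^{-2\beta/(2\beta+d)})$ for every Hölder density on $\mathbb R^d$, with no tail condition, no logarithmic factor and a prefactor polynomial in $d$. It does not use the smoothness or an upper bound of the density. More precisely, we bound the risk at each density by an explicit integral, for a family of losses that includes total variation, and we prove a matching local minimax lower bound.

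**Keywords:** Adaptation, contrastive learning, deep neural network, heavy tails, local minimax rate, nonparametric density estimation

## 1. Introduction

An explicit density estimate is often wanted where data are scarce, as in anomaly detection. Guarantees for a density estimator should therefore cover distributions whose support and tails are unknown.

Noise contrastive estimation (Gutmann and Hyvärinen, 2012) learns a density by classifying observations against artificial noise. Li and Lin (2026) mix the observations with reference draws before this classification and fit a ReLU network with unconstrained weights. Write $\beta=s+r$ with $s$ an integer and $0<r\le1$. For a $\beta$-Hölder density $f_0$ on $[0,1]^d$, their main result (their Theorem 10) bounds the expected squared $L_2(f_0)$ error by a multiple of
$$d^{2s+\beta\vee3}\,n^{-2\beta/(2\beta+d)}(\log n)^4 .$$
The architecture depends on $\beta$, and the constant depends on the reference density and the output range. Their extension to $\mathbb R^d$ assumes sub-exponential tails with a known decay rate. With a Gaussian reference it carries the factors $(\pi e/2)^{3d}$ and $(\log n)^{2(\beta\vee2)+6d}$. They suggest that the exponential growth reflects a mismatch between data and reference.

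Several recent advances concern deep networks on bounded domains. Jiao et al. (2023) obtained polynomial prefactors in regression. Ou and Bölcskei (2024) removed the logarithms for univariate Lipschitz regression, and Nagler (2026) did so for all Hölder classes on the cube, using bounded weights. Bos and Schmidt-Hieber (2024) estimate compactly supported densities, and Yara and Terada (2026) estimate intensities that may vanish, both up to logarithms. Regression on the whole space is studied in arXiv:2612.13351.

Classical theory shows that unbounded support can change the rate itself. Juditsky and Lambert-Lacroix (2004), Reynaud-Bouret et al. (2011) and Goldenshluger and Lepski (2014) found the worst-case $L_p$ exponents, with adaptive upper bounds that contain logarithmic factors. For $d=1$ and $L_1$ loss, Sart (preprint) gives sharp worst-case rates under tail conditions. Patschkowski and Rohde (2016) showed, again up to logarithms, how the pointwise error shrinks where the density is small.

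In this paper we keep the contrastive loss and the unconstrained networks of Li and Lin, and make three changes. The reference distribution and the network input are built from a pilot sample. The amount of augmentation is matched to each level of the density. The architecture is selected by a penalty. Our contributions are as follows.

(i) We prove the bound $C_\beta B^2d^{2s+r}n^{-2\beta/(2\beta+d)}$ for the expected $L_2$-risk, where $B$ is the Hölder radius. It holds on the cube and on $\mathbb R^d$, without a tail assumption, for an estimator that uses neither $\beta$ nor $B$.

(ii) We determine the order of the minimax risk near each Hölder density, for total variation and for weighted $L_p$ losses with $p\le2$, and we attain it adaptively. To our knowledge, no estimator was known to do this without logarithmic loss. In particular, the logarithms in the adaptive bounds on $\mathbb R^d$ cited above are unnecessary for isotropic Hölder classes and $1<p\le2$.

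(iii) We prove an oracle inequality with absolute constants for each layer, valid for every density. As a result, the estimator keeps its adaptivity to compositional structure.

Section 2 defines the estimator. Section 3 gives the upper and lower bounds, Section 4 treats low-dimensional structure, and Section 5 concludes. Proofs are in Appendix A and auxiliary results in Appendix B.

## 2. Layered data-augmented noise contrastive estimation

We first describe the procedure and then specify the networks it searches over.

### 2.1 Methodology

Let $n\ge3$. We observe $2n$ independent draws from a density $f_0$ on $\mathbb R^d$, split into a pilot sample $X'=(X_1',\dots,X_n')$ and a training sample $X_1,\dots,X_n$. Lebesgue measure is written $|\cdot|$. A *dyadic cube* is a set $2^{-j}(z+[0,1)^d)$ with integer $j\ge0$ and $z\in\mathbb Z^d$. Define the levels and the clipping maps by
$$\Lambda=\{2^i/n:\ i\in\mathbb Z,\ 0\le i\le2\log_2n\},\qquad [y]_\lambda=\min\{\max(y,\lambda),2\lambda\}.$$
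The construction rests on the identity
$$\sum_{\lambda\in\Lambda}([y]_\lambda-\lambda)=(y-1/n)_+,\qquad 0\le y\le n. \tag{1}$$

**Step 1. Data augmentation.** Let $U$ be the union of the unit dyadic cubes that contain a pilot point, so that $|U|\le n$. The reference distribution is uniform on $U$. For each $\lambda\in\Lambda$, draw two independent reference samples, each of the integer size $n\lambda|U|$. Merge the first with the training sample to form the augmented data $\{Y_i\}$. The second is the contrastive noise $\{Z_i\}$.

**Step 2. Estimating the layer $[f_0]_\lambda$.** For $f:\mathbb R^d\to[\lambda,2\lambda]$, let
$$\hat R_\lambda(f)=\sum_i\log\frac{f(Y_i)+2\lambda}{f(Y_i)+\lambda}+\sum_i\log\frac{f(Z_i)+2\lambda}{\lambda}. \tag{2}$$
Let $\hat f_\lambda$ minimize $\hat R_\lambda(f)+\operatorname{pen}(f)$, to within $n^{-4}$, over the class $\mathcal F_\lambda$ of Section 2.2.

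**Step 3. Assembling the layers.** Set
$$\tilde f_n=\sum_{\lambda\in\Lambda}(\hat f_\lambda-\lambda),\qquad \bar f_n=(\tilde f_n-\tau)_+\mathbf 1_U,$$
where $\tau\in\mathbb R$ is chosen so that $\int\bar f_n=1$. The correction $\bar f_n$ is of the kind studied by Glad et al. (2003). We use it for total variation.

**Remark 1.** Up to scaling, (2) is the criterion of Li and Lin with $f_{\mathcal R}=\mathbf 1_U/|U|$, $\rho=\lambda|U|$ and $\nu=\rho/(1+\rho)$, evaluated at the mixture $(f+\lambda)/(1+\rho)$. Some change to their method is needed for our purpose. Their estimator on $\mathbb R^d$ discards observations outside a deterministic box, so it cannot distinguish densities supported outside that box.

**Remark 2.** Building a density from its levels goes back to the excess mass method (Müller and Sawitzki, 1991; Polonik, 1995). Steinwart et al. (2005) detect one level set by classification against noise, and Rhodes et al. (2020) combine several contrastive problems by telescoping. The point of layering here is that, on each layer, the model and the noise have comparable intensities. This makes the curvature constants absolute.

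### 2.2 Deep neural networks

Let $\sigma(x)=\max(x,0)$. Denote by $\mathcal{NN}(\mathcal D,\mathcal W)$ the fully connected ReLU networks $\mathbb R^{d+1}\to\mathbb R$ with $\mathcal D\ge1$ hidden layers of $\mathcal W\ge d+1$ units and arbitrary real parameters. Put
$$\mathcal C(\mathcal D,\mathcal W)=\mathcal W^2\mathcal D\,\min\{\mathcal W\mathcal D+\log n,\ \mathcal D\log(2\mathcal W\mathcal D)\log n\}.$$

For $0\le j\le2\log_2n$, list the dyadic cubes of side $2^{-j}$ that contain a pilot point as $Q_{j,0},Q_{j,1},\dots$. The order is by decreasing pilot count, with ties broken by a fixed rule. For $x\in Q_{j,i}=2^{-j}(z+[0,1)^d)$, the network input is
$$T_j(x)=(i,\ 2^jx-z).$$
The class $\mathcal F_\lambda$ contains the *null candidate* $f\equiv\lambda$, which has penalty zero, and all functions
$$f=\begin{cases}[g\circ T_j]_\lambda&\text{on }Q_{j,0}\cup\dots\cup Q_{j,m-1},\\ \lambda&\text{elsewhere},\end{cases}\qquad g\in\mathcal{NN}(\mathcal D,\mathcal W),$$
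which have penalty $\operatorname{pen}(f)=\kappa\,\mathcal C(\mathcal D,\mathcal W)$. The minimization ranges over $j,m,\mathcal D,\mathcal W$ and $g$, and $\kappa$ is the absolute constant of Lemma 4. By continuity, suprema and infima over networks may be taken over rational parameters, so $\hat f_\lambda$ can be chosen measurably.

## 3. Theoretical analysis

We consider the losses
$$L_{p,a}(f,f_0)=\int|f-f_0|^pf_0^a,\qquad1\le p\le2,\quad0\le a\le1,$$
with $0^0=1$. Thus $L_{2,1}=\|f-f_0\|_{L_2(f_0)}^2$ is the loss of Li and Lin, and $L_{1,0}=2\,\mathrm{TV}$. Throughout, $C$ denotes an absolute constant and $C_\beta\ge1$ a constant depending only on $\beta$. Their values may change between occurrences.

### 3.1 Error decomposition

For $v\in[\lambda,2\lambda]$ and $y\ge0$, let
$$D_\lambda(v,y)=(v-y)^2-([y]_\lambda-y)^2=(v-[y]_\lambda)^2+2\,|v-[y]_\lambda|\,|y-[y]_\lambda|.$$
Define the excess error of a layer, and a smoothed volume of the corresponding level set, by
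$$\mathcal E_\lambda(f)=\int D_\lambda(f,f_0),\qquad V(\lambda)=\int\min(1,f_0/\lambda)^4 .$$
Note that $|\{f_0>\lambda/2\}|\le16V(\lambda)$ and $V(\lambda)\le1/\lambda$. The first lemma reduces all of our losses to the errors of the individual layers.

**Lemma 3 (Error decomposition).** *Let $e_\lambda=\hat f_\lambda-[f_0]_\lambda$. For every density $f_0$ and every $\Lambda'\subseteq\Lambda$,*
$$\int\Big|\sum_{\lambda\in\Lambda'}e_\lambda\Big|^pf_0^a\le C\sum_{\lambda\in\Lambda'}\lambda^a\Big\{V(\lambda)^{1-p/2}\mathcal E_\lambda(\hat f_\lambda)^{p/2}+\lambda^{p-2}\mathcal E_\lambda(\hat f_\lambda)\Big\}.$$

### 3.2 Stochastic error and approximation error

The stochastic error can be controlled with no assumption on the density.

**Lemma 4 (Stochastic error).** *There is an absolute constant $\kappa$ such that, for every density $f_0$ on $\mathbb R^d$ and every $\lambda\in\Lambda$,*
$$\mathbb E[\mathcal E_\lambda(\hat f_\lambda)\mid X']\le C\Big[\inf_{f\in\mathcal F_\lambda}\Big\{\mathcal E_\lambda(f)+\frac{\lambda\operatorname{pen}(f)}n\Big\}+\frac\lambda n\mathbf 1\{\lambda<\sup f_0\}+\frac\lambda{n^5}\Big].$$

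For the approximation error we use the Hölder class of Li and Lin. A function lies in $\mathcal H^\beta(B)$ if its partial derivatives of orders $0,\dots,s$ are bounded by $B$ on $\mathbb R^d$, and those of order $s$ satisfy
$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le B\|x-y\|_2^r .$$
For $\Omega=[0,1)^d$ or $\Omega=\mathbb R^d$, let $\mathcal P^\beta(\Omega,B)$ be the set of densities that vanish outside $\Omega$ and agree on $\Omega$ with a member of $\mathcal H^\beta(B)$.

**Assumption 5 (Hölder smoothness).** *$f_0\in\mathcal P^\beta(\Omega,B)$ for some $\beta>0$ and $1\le B\le n$.*

Put $\theta=\beta/(2\beta+d)$ and $\bar B=Bd^{s+r/2}$. The error scale at a point where the density equals $y$ will be
$$\epsilon_n(y)=\min\{y,\ B^{1-2\theta}(y/n)^\theta\}.$$
The two branches meet at $y_n=B^{d/(\beta+d)}n^{-\beta/(\beta+d)}\ge1/n$. The proofs use an enlarged version
$$\delta(y)=\min\{y,\ A\bar B^{1-2\theta}(y/n)^\theta\},\qquad A\ge1,$$
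whose branches meet at some $\lambda_*\ge y_n$.

**Lemma 6 (Approximation error).** *There is $A=A(\beta)$ with the following property. Under Assumption 5, for each $\lambda\in\Lambda$ there is $f\in\mathcal F_\lambda$, depending on the pilot sample, such that*
$$\mathbb E\Big\{\mathcal E_\lambda(f)+\frac{\lambda\operatorname{pen}(f)}n\Big\}\le C\Big\{\Delta(\lambda)+\frac{\lambda\log^2n}n\mathbf 1\{\lambda<B\}\Big\},$$
*where, with $\mu=\lambda\vee\lambda_*$,*
$$\Delta(\lambda)=\frac\lambda\mu\,\delta(\mu)^2V(\mu)+\lambda\int f_0\mathbf 1\{\lambda<f_0\le\mu\}.$$

The bound depends on the size of a level set and not on its position. The ranking in $T_j$ is what makes this possible, because the network does not have to store the locations of the relevant cubes.

### 3.3 Non-asymptotic error bound

Our main result is stated in terms of
$$\Psi_{p,a}(f_0)=\int\epsilon_n(f_0)^p\,f_0^a .$$

**Theorem 7 (Non-asymptotic error bound).** *Suppose that Assumption 5 holds and $p+a>1$. Then*
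$$\mathbb E\,L_{p,a}(\tilde f_n,f_0)\le c_1\Big\{\frac{d^{p(s+r/2)}}{a+\theta}\,\Psi_{p,a}(f_0)+B^{p+a-1}\frac{\log^3n}{n^{p/2}}\Big\}, \tag{3}$$
*where $c_1$ depends only on $\beta$ and $p+a$. In particular,*
$$\mathbb E\|\tilde f_n-f_0\|_{L_2(f_0)}^2\le C_\beta\,B^2d^{2s+r}\,n^{-\frac{2\beta}{2\beta+d}}. \tag{4}$$

On the cube, (4) removes the factor $(\log n)^4$ from the main theorem of Li and Lin and lowers the power of $d$. On $\mathbb R^d$ it also removes the tail assumption and the exponential prefactor of their Theorem 16. Exponential growth in $d$ is therefore not inherent to contrastive estimation in this problem.

A kernel estimator tuned to $\beta$ also has the order in $n$ shown in (4). The finer bound (3) concerns each density separately, and it covers unweighted losses, where the tails can determine the rate.

### 3.4 Error bound in total variation distance

The case $p+a=1$ is total variation. It is handled by the normalized estimator.

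**Theorem 8 (Total variation).** *Under Assumption 5,*
$$\mathbb E\,\mathrm{TV}(\bar f_n,f_0)\le C_\beta\,(d^{s+1+r/2}+B^\theta)\int\epsilon_n(f_0).$$
*If $\Omega=[0,1)^d$, the right side is at most $C_\beta Bd^{s+1+r/2}n^{-\beta/(2\beta+d)}$.*

This removes the factor $(\log n)^2$ from Theorem 13 of Li and Lin and extends the result to $\mathbb R^d$.

### 3.5 Optimality for densities with unbounded supports

The next theorem shows that $\Psi_{p,a}$ cannot be improved, even by a statistician who knows $\beta$ and $B$ and knows the density up to a factor of two.

**Theorem 9 (Local lower bound).** *Let $f_*\in\mathcal P^\beta(\Omega,B/2)$, and let*
$$\mathcal N(f_*)=\{f\in\mathcal P^\beta(\Omega,B):\ f_*/2\le f\le2f_*\}.$$
*There is $c_2>0$, depending only on $\beta$ and $d$, such that for all $n,p,a$,*
$$\inf_{\hat f}\sup_{f\in\mathcal N(f_*)}\mathbb E_fL_{p,a}(\hat f,f)\ge c_2\Psi_{p,a}(f_*).$$
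*The infimum is over all, possibly randomized, estimators based on $2n$ observations.*

On $\mathcal N(f_*)$ we have $\Psi_{p,a}(f)\le8\Psi_{p,a}(f_*)$. Theorems 8 and 9 therefore match uniformly in $f_*$, with constants depending on $\beta,d,B$. For fixed $f_*$, the quantity $\Psi_{p,a}(f_*)$ is at least of order $n^{-p\theta}$. The remainder in (3) is then negligible, so Theorems 7 and 9 match as well.

Maximizing over $f_*$ gives exact worst-case rates.

**Corollary 10 (Exact minimax rates).** *Fix $\beta$, $d$ and a sufficiently large $B$, and let $n\to\infty$.*

*(a) For $p+a>1$, the minimax $L_{p,a}$-risk over $\mathcal P^\beta(\mathbb R^d,B)$ has order*
$$n^{-p\beta/(2\beta+d)}\vee n^{-(p+a-1)\beta/(\beta+d)} .$$

*(b) Fix $q>0$ and $M\ge2^{q+2}$, and put $q_0=d(\beta+d)/\beta$. Over the densities in $\mathcal P^\beta(\mathbb R^d,B)$ with $\int\|x\|_2^qf\le M$, the minimax total variation risk has order*
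$$\begin{cases}n^{-\theta},&q>q_0,\\ n^{-\theta}(\log n)^{1-\theta},&q=q_0,\\ n^{-\beta q/\{(\beta+d)(q+d)\}},&q<q_0.\end{cases}$$

*The estimator $\tilde f_n$ attains all the rates in (a), and $\bar f_n$ attains all those in (b).*

## 4. Circumventing curse of dimensionality

Layering preserves the ability of networks to exploit hidden structure. This follows from an inequality that holds for all architectures at once and needs no smoothness.

**Theorem 11.** *Let $f_0$ be any density on $[0,1)^d$ with $f_0\le L_0\le n$. For every ReLU network $g$ on $\mathbb R^d$ with depth $\mathcal D$ and width $\mathcal W\ge d+1$,*
$$\mathbb E\|\tilde f_n-f_0\|_{L_2(f_0)}^2\le C\Big\{L_0\int_{[0,1)^d}(g-f_0)^2+L_0^2\,\frac{\mathcal C(\mathcal D,\mathcal W)}n\Big\}.$$

Suppose that networks of bounded width and depth $O(N\log N)$ approximate $f_0$ with error $O(N^{-2\gamma})$. Taking $N^2\asymp n^{1/(2\gamma+1)}$ gives the risk $O(n^{-2\gamma/(2\gamma+1)}\log^2n)$. Lemma 30 of Li and Lin provides such an approximation for their compositional densities, with $\gamma=\min_i\beta_i^*/d_i$ in their notation. We thus recover their rate with $\log^2n$ in place of $\log^4n$, without using the structural parameters.

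## 5. Conclusions

Matching the augmentation to each level of the density removes the need for tail conditions, for a well-chosen reference and for known smoothness. The resulting estimator attains local minimax rates without logarithmic loss.

The results are statistical. As in Li and Lin, a nonconvex criterion is assumed to be minimized globally, and our highest layer may use of order $n^3$ reference points. We have not optimized $\kappa$ or the powers of $d$, and we do not treat $p>2$.

## Appendix A. Proofs of lemmas and theorems

We use three elementary facts:
$$D_\lambda(v,y)\le3\lambda(y\vee\lambda),\qquad D_\lambda(\lambda,y)\le3\lambda y\mathbf 1\{y>\lambda\},\qquad D_\lambda([g]_\lambda,y)\le(g-y)^2. \tag{5}$$
The first two follow from $|v-[y]_\lambda|\le\lambda$ and $|y-[y]_\lambda|\le y\vee\lambda$, together with $[y]_\lambda=\lambda$ for $y\le\lambda$. For the third, either $[g]_\lambda=[y]_\lambda$, or $[g]_\lambda$ lies between $y$ and $g$.

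### A.1 Proof of Lemma 3

Fix $x$ and put $y=f_0(x)$. Call $\lambda\in\Lambda'$ *near* if $y/4<\lambda<2y$, and *far* otherwise.

There are at most three near levels. At each of them $y^a\le4\lambda^a$ and $x\in\{f_0>\lambda/2\}$. By Hölder's inequality, the near levels contribute at most
$$C\sum_\lambda\lambda^a\int_{\{f_0>\lambda/2\}}|e_\lambda|^p\le C\sum_\lambda\lambda^aV(\lambda)^{1-p/2}\mathcal E_\lambda(\hat f_\lambda)^{p/2}.$$

At a far level $|y-[y]_\lambda|\ge(y\vee\lambda)/2$, and hence $D_\lambda(\hat f_\lambda,y)\ge|e_\lambda|(y\vee\lambda)$. Add the terms $|e_\lambda|\le\lambda$ in increasing order of $\lambda$. The partial sum up to level $\lambda$ is at most $2\lambda$, so the mean value theorem gives
$$\Big(\sum_{\rm far}|e_\lambda|\Big)^p\le p\sum_{\rm far}(2\lambda)^{p-1}|e_\lambda|.$$
Since $y^a\le\lambda^{a-1}(y\vee\lambda)$, we obtain
$$y^a\Big(\sum_{\rm far}|e_\lambda|\Big)^p\le4\sum_{\rm far}\lambda^{p+a-2}D_\lambda(\hat f_\lambda,y).$$
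Integration completes the proof. ∎

### A.2 Proof of Lemma 4

We combine offset symmetrization (Liang et al., 2015) with model selection by penalization (Barron et al., 1999).

Condition on $X'$ and put $f^\circ=[f_0]_\lambda$. The $N\le3n^3$ points in (2) are independent, though not identically distributed. Let $\ell_i(f)$ be the contribution of the $i$th point to $\hat R_\lambda(f)-\hat R_\lambda(f^\circ)$ if that point lies in $U$, and zero otherwise. All candidates agree outside $U$, so $\sum_i\ell_i(f)-\hat R_\lambda(f)$ does not depend on $f$. Put
$$R(f)=\sum_i\mathbb E\ell_i(f),\qquad\mathcal E^U(f)=\int_UD_\lambda(f,f_0).$$

*Calibration.* On $U$, the augmented data have intensity $n(f_0+\lambda)$ and the noise has intensity $n\lambda$. Differentiating the expected loss at a point gives
$$R(f)=n\int_U\int_{f^\circ(x)}^{f(x)}\frac{\lambda\{v-f_0(x)\}}{(v+\lambda)(v+2\lambda)}\,dv\,dx .$$
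The numerator has constant sign on the inner range, and the denominator lies in $[6\lambda^2,12\lambda^2]$. Thus
$$\frac n{24\lambda}\mathcal E^U(f)\le R(f)\le\frac n{12\lambda}\mathcal E^U(f). \tag{6}$$
Both losses in (2) are $\lambda^{-1}$-Lipschitz in the value of $f$, so $|\ell_i|\le1$. Using $f_0+2\lambda\le|f_0-f^\circ|+4\lambda$ and $|f-f^\circ|\le\lambda$, we also have
$$\sum_i\mathbb E\ell_i(f)^2\le\frac n{\lambda^2}\int_U(f_0+2\lambda)(f-f^\circ)^2\le\frac{4n}\lambda\mathcal E^U(f)\le96R(f). \tag{7}$$

Let $\Xi(f)=R(f)-2\sum_i\ell_i(f)-2\operatorname{pen}(f)$. By the definition of $\hat f_\lambda$,
$$\mathbb ER(\hat f_\lambda)\le2\inf_f\{R(f)+\operatorname{pen}(f)\}+2n^{-4}+\mathbb E\sup_f\Xi(f)_+. \tag{8}$$

*The null candidate.* If $R(f)=0$, as happens when $\lambda\ge\sup f_0$, then $\Xi(f)=0$ almost surely by (7). Otherwise put $G=R(f)-\sum_i\ell_i(f)$. Then $\Xi(f)=2G-R(f)\le G^2/R(f)$, so $\mathbb E\,\Xi(f)_+\le96$.

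*The other candidates.* Let $\sup'$ denote the supremum over these. Put $k_i=2\ell_i-\ell_i^2/192$ and $\eta=1/864$. By (7) and $|k_i|\le3|\ell_i|$,
$$\begin{aligned}R-2\sum_i\ell_i&\le\sum_i(\mathbb Ek_i-k_i)-\frac1{192}\sum_i(\mathbb E\ell_i^2+\ell_i^2)\\&\le\sum_i(\mathbb Ek_i-k_i)-\frac\eta2\sum_i(\mathbb Ek_i^2+k_i^2).\end{aligned}$$
Replace the expectations by an independent copy of the sample, using Jensen's inequality. Then exchange each point with its copy according to independent random signs $\varepsilon_i$. This yields
$$\mathbb E\,{\sup}'\,\Xi(f)_+\le2\,\mathbb E\,{\sup}'\Big[\sum_i\Big(\varepsilon_ik_i-\frac\eta2k_i^2\Big)-\operatorname{pen}(f)\Big]_+. \tag{9}$$

Fix the sample and $(j,m,\mathcal D,\mathcal W)$. Group the networks by how their values at the sample points in the window compare with the thresholds $\lambda(1+i/N)$, $0\le i\le N$. By Lemma 13 there are at most $\exp\{C\,\mathcal C(\mathcal D,\mathcal W)\}$ groups. Within a group each $\ell_i$ varies by at most $1/N$, so the sum in (9) varies by at most $4$. For one representative of each group,
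$$\mathbb E_\varepsilon\exp\Big\{\eta\sum_i\Big(\varepsilon_ik_i-\frac\eta2k_i^2\Big)\Big\}\le1 .$$
Since $x_+\le\eta^{-1}e^{\eta x}$, the right side of (9) is at most
$$C\sum_{j,m,\mathcal D,\mathcal W}\exp\{(C-\eta\kappa)\,\mathcal C(\mathcal D,\mathcal W)\}.$$
There are at most $3n^2$ pairs $(j,m)$, and $\mathcal C(\mathcal D,\mathcal W)\ge(\log2)\mathcal W\mathcal D\log n$. The last display is therefore at most $n^{-4}$ for a large absolute $\kappa$.

Now (6) and (8) prove the lemma with $\mathcal E^U$ in place of $\mathcal E_\lambda$. The difference $\mathcal E_\lambda(f)-\mathcal E^U(f)$ is nonnegative and the same for all candidates, so the lemma follows. ∎

### A.3 Proof of Lemma 6

If $\mu\ge B$, then $f_0\le\mu$, and the null candidate suffices by (5). Assume $\mu<B$ and write $\delta=\delta(\mu)\le\mu$. The constants $C_\beta$ in this proof do not depend on $A$.

*Scales.* Let $h=2^{-j}$ be the largest dyadic side with $\bar Bh^\beta\le\mu/8$, so that $h<1$. Let $J\ge0$ be the smallest integer with $\mu2^{-J\beta}\le\delta$. Then $2^J/h\le4(8\bar B/\delta)^{1/\beta}$. Since $\mu\ge\lambda_*$, we have $\delta^{2+d/\beta}=A^{2+d/\beta}\bar B^{d/\beta}\mu/n$. Hence
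$$\frac\mu n\Big(\frac{2^J}h\Big)^d\le\{4(8/A)^{1/\beta}\}^d\,\delta^2. \tag{10}$$
Let $t=1/\{8(s+1)^2\}$ and $k=n\mu(th)^d/2$. By (10) and $\delta\le\mu$, a large $A(\beta)$ ensures $k\ge12$. In particular $h^{-d}\le n\mu\le n^2$, so $j$ is in the permitted range.

*Choice of cubes.* For a dyadic cube $Q$ of side $h$, let $p_Q=\int_Qf_0$ and let $N_Q$ be its pilot count. Let $\mathcal Q$ be the set of such cubes with $\sup_Qf_0>\mu$. By Lemma 12(b),
$$np_Q\ge k\quad(Q\in\mathcal Q),\qquad\#\mathcal Q\le16(th)^{-d}V(\mu).$$
Select the cubes with $N_Q\ge k/2$. If there are $m$ of them, they are $Q_{j,0},\dots,Q_{j,m-1}$. For $Q\notin\mathcal Q$, the fourth factorial moment of $N_Q$ and Jensen's inequality give
$$\Pr(N_Q\ge k/2)\le(4np_Q/k)^4\le8^4t^{-4d}h^{-d}\int_Q(f_0/\mu)^4 .$$
Therefore
$$\mathbb Em+\#\mathcal Q\le C_\beta^d\,h^{-d}V(\mu). \tag{11}$$
By Chebyshev's inequality, a cube $Q\in\mathcal Q$ is missed with probability at most $4/(np_Q)$. Thus
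$$\mathbb E\sum_{Q\in\mathcal Q\text{ missed}}p_Q\le4\,\#\mathcal Q/n. \tag{12}$$

*The network.* Put $\zeta=t^d(\delta/\mu)^2$ and $K=5(4d/\zeta)^s$, so that $\log K\le C_\beta(d+J)$. Call $Q$ *tall* if $\sup_Qf_0>K\mu$. Let $E$ be the set of points in tall cubes at which $f_0<3\mu$. Tall cubes belong to $\mathcal Q$, so Lemma 12(c) gives
$$|E|\le\zeta h^d\,\#\mathcal Q\le16(\delta/\mu)^2V(\mu). \tag{13}$$

If $m=0$, take the null candidate. Otherwise define $G$ on the selected cubes by $G=3\mu$ on the tall ones and $G=f_0$ on the others. By Lemma 12(a), Lemma 14 applies to $8G/\mu$ in the coordinates $T_j$, with bound $8K$. It gives a network $g$ such that $|g\circ T_j-G|\le\delta/4$ on the selected cubes, outside a set of arbitrarily small measure, and
$$\mathcal C(\mathcal D,\mathcal W)\le2\mathcal W^4\mathcal D^2+\log^2n\le C_\beta^d\,m2^{Jd}+\log^2n. \tag{14}$$
Take $f=[(\lambda/\mu)\,g\circ T_j]_\lambda$ on the selected cubes and $f=\lambda$ elsewhere. Since $f_0$ is bounded, we may arrange that the small exceptional set contributes at most $\Delta(\lambda)$ to $\mathcal E_\lambda(f)$.

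*The error.* At the remaining points of the selected cubes outside $E$, there are three cases.

- If $f_0\le\mu/2$, then $g\circ T_j\le\mu$, so $f=\lambda$ and $D_\lambda(f,f_0)\le3\lambda f_0\mathbf 1\{f_0>\lambda\}$.
- If $f_0\ge3\mu$, then $g\circ T_j\ge2\mu$, so $f=2\lambda$ and $D_\lambda(f,f_0)=0$.
- If $\mu/2<f_0<3\mu$, then $D_\lambda(f,f_0)\le9(\lambda/\mu)\delta^2$. For $\lambda=\mu$ this follows from the third fact in (5), because $G=f_0$ at such points. For $\lambda<\mu$ we have $\delta=\mu$, and it follows from the first fact.

On $E$ we have $D_\lambda(f,f_0)\le9\lambda\mu$. On unselected cubes we use the second fact in (5), noting that $f_0\le\mu$ on cubes outside $\mathcal Q$. Together with (12) and (13), these bounds give
$$\mathbb E\,\mathcal E_\lambda(f)\le C\Delta(\lambda)+12\lambda\,\#\mathcal Q/n .$$
Finally, by (10) and (11), a large $A(\beta)$ ensures
$$\frac\lambda n\big(\#\mathcal Q+C_\beta^d2^{Jd}\,\mathbb Em\big)\le\frac\lambda\mu\delta^2V(\mu).$$
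In view of (14), this proves the lemma. ∎

### A.4 Proof of Theorem 7

Lemmas 4 and 6 give
$$\mathbb E\,\mathcal E_\lambda(\hat f_\lambda)\le C\{\Delta(\lambda)+\lambda\omega_\lambda\},\qquad\omega_\lambda=\begin{cases}n^{-1}\log^2n,&\lambda<B,\\ n^{-5},&\lambda\ge B.\end{cases}$$
Put $\varphi(y)=y^a\delta(y)^p$ and $\Phi=\int\varphi(f_0)$. Then $\Phi\le(Ad^{s+r/2})^p\Psi_{p,a}(f_0)$.

We insert this bound in Lemma 3 and use the concavity and subadditivity of $x\mapsto x^{p/2}$. By Young's inequality and $\delta(\lambda)\le\lambda$,
$$\lambda^a\{V(\lambda)^{1-p/2}\Delta(\lambda)^{p/2}+\lambda^{p-2}\Delta(\lambda)\}\le\varphi(\lambda)\{V(\lambda)+2\Delta(\lambda)/\delta(\lambda)^2\}.$$
For the terms in $\omega_\lambda$ we use $V(\lambda)\le1/\lambda$ and $\omega_\lambda\le1$. The result is
$$\mathbb E\int\Big|\sum_{\Lambda'}e_\lambda\Big|^pf_0^a\le C\sum_{\Lambda'}\Big\{\varphi(\lambda)V(\lambda)+\frac{\varphi(\lambda)\Delta(\lambda)}{\delta(\lambda)^2}+\lambda^{p+a-1}\omega_\lambda^{p/2}\Big\}. \tag{15}$$

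*First terms.* The function $\varphi(y)/y^{a+p\theta}$ is nondecreasing and $\varphi(y)/y^3$ is nonincreasing. Summing geometric series on both sides of $y$ gives
$$\sum_\lambda\varphi(\lambda)\min(1,y/\lambda)^4\le\frac{C\varphi(y)}{a+\theta}.$$
Hence $\sum_\lambda\varphi(\lambda)V(\lambda)\le C\Phi/(a+\theta)$. The same monotonicity gives $\varphi(\lambda_*)V(\lambda_*)\le\Phi$.

*Second terms.* For $\lambda\ge\lambda_*$ they equal the first terms. Since $p+a>1$, the remaining ones sum to
$$\sum_{\lambda<\lambda_*}\lambda^{p+a-1}\Big\{\lambda_*V(\lambda_*)+\int f_0\mathbf 1\{\lambda<f_0\le\lambda_*\}\Big\}\le c\Big\{\varphi(\lambda_*)V(\lambda_*)+\int_{\{f_0\le\lambda_*\}}f_0^{p+a}\Big\}\le2c\,\Phi,$$
where $c=(1-2^{1-p-a})^{-1}$. This is the only use of $p+a>1$.

*Third terms.* There are $O(\log n)$ levels, all at most $n$. These terms therefore sum to at most $CB^{p+a-1}n^{-p/2}\log^3n$.

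By (1), $\tilde f_n-f_0=\sum_\Lambda e_\lambda-\min(f_0,1/n)$, and $\min(y,1/n)\le\epsilon_n(y)$. This proves (3).

For (4), note that
$$\Psi_{2,1}(f_0)\le B^{2-4\theta}n^{-2\theta}\int f_0^{1+2\theta}\le B^2n^{-2\theta}.$$
Also $n^{-1}\log^3n\le C_\beta n^{-2\theta}$, because $\theta\le\beta/(2\beta+1)$. ∎

### A.5 Proof of Theorem 8

Take $p=1$ and $a=0$ in the notation of A.4. With sums over $\Lambda$, put
$$H=\sum_{\lambda\ge\lambda_*}(\hat f_\lambda-\lambda),\qquad\lambda'=\frac1n+\sum_{\lambda<\lambda_*}\lambda\le2\lambda_* .$$
Then $0\le H\le\tilde f_n\le H+\lambda'$, and
$$H-f_0=\sum_{\lambda\ge\lambda_*}e_\lambda-\min(f_0,\lambda'),\qquad\int\min(f_0,\lambda')\le2\Phi .$$
Applying (15) to the levels $\lambda\ge\lambda_*$ gives
$$\mathbb E\|H-f_0\|_1\le C\{\Phi/\theta+n^{-1/2}\log^3n\}.$$

Both $\bar f_n$ and $f_0$ are densities. If $\tau>\lambda'$, then $\bar f_n\le H$, so
$$\mathrm{TV}(\bar f_n,f_0)=\int(\bar f_n-f_0)_+\le\|H-f_0\|_1.$$
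If $\tau\le\lambda'$, then $\bar f_n\ge(H-\lambda')_+$, so
$$\mathrm{TV}(\bar f_n,f_0)=\int(f_0-\bar f_n)_+\le\|H-f_0\|_1+\int\min(f_0,\lambda').$$

We have $\Phi/\theta\le C_\beta d^{s+1+r/2}\int\epsilon_n(f_0)$. Since $\epsilon_n(y)/y$ is nonincreasing, $\int\epsilon_n(f_0)\ge\epsilon_n(B)/B=(Bn)^{-\theta}$. Hence $n^{-1/2}\log^3n\le C_\beta B^\theta\int\epsilon_n(f_0)$, which proves the first claim. On the cube, Jensen's inequality gives $\int\epsilon_n(f_0)\le B^{1-2\theta}n^{-\theta}$, which proves the second. ∎

### A.6 Proof of Theorem 9

We apply Assouad's method (see Tsybakov, 2009) on a partition adapted to $f_*$. Such partitions were used for local testing rates by Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021). In this proof $c$ and $c'$ denote positive constants depending on $\beta$ and $d$.

For $x$ with $f_*(x)>0$, let $Q(x)$ be the largest dyadic cube containing $x$ whose side $h$ satisfies $8\bar Bh^\beta\le\epsilon_n(f_*(x))$. Then $h<1$, $Q(x)\subseteq\Omega$ and $\epsilon_n(f_*(x))<8\bar B(2h)^\beta$. The maximal cubes of this family are disjoint and cover $\{f_*>0\}$.

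Write each maximal cube as $Q=Q(x_Q)$, with side $h_Q$, and put $y_Q=f_*(x_Q)$. For $x\in Q$, maximality gives $\epsilon_n(f_*(x))\le2^\beta\epsilon_n(y_Q)$. Since $\epsilon_n(y)/y^\theta$ is nondecreasing, also $f_*(x)\le2^{2\beta+d}y_Q$. As $\Psi_{p,a}(f_*)$ is finite, some finite set of maximal cubes satisfies
$$\sum_Qy_Q^a(Bh_Q^\beta)^ph_Q^d\ge c\,\Psi_{p,a}(f_*). \tag{16}$$

By Lemma 12(b), each $Q$ contains an open cube $Q'=z_Q+th_Q(0,1)^d$ on which $f_*>y_Q/2$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$. For signs $\xi_Q$, define
$$\psi_Q(x)=c_0Bh_Q^\beta\,\psi\Big(\frac{x-z_Q}{th_Q}\Big),\qquad f_\xi=f_*+\sum_Q\xi_Q\psi_Q .$$
The supports are disjoint, so each Hölder seminorm of the sum is at most twice the largest individual one. For a small $c_0(\beta,d)$, the sum lies in $\mathcal H^\beta(B/2)$ and $|\psi_Q|\le y_Q/4$. Thus $f_\xi\in\mathcal N(f_*)$, and $f_\xi\ge y_Q/4$ on $Q'$.

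Let $\xi$ and $\xi'$ differ only at $Q$. The inequality $Bh_Q^\beta\le\epsilon_n(y_Q)$ implies $nB^2h_Q^{2\beta+d}\le y_Q$. So the Kullback–Leibler divergence between the two laws of the sample is at most
$$2n\int_{Q'}\frac{(f_\xi-f_{\xi'})^2}{f_{\xi'}}\le c'c_0^2 .$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Moreover, for any function $\hat f$,
$$\int_{Q'}|\hat f-f_\xi|^pf_\xi^a+\int_{Q'}|\hat f-f_{\xi'}|^pf_{\xi'}^a\ge2(y_Q/4)^a\int|\psi_Q|^p .$$
The two expected losses on $Q'$ therefore sum to at least $c\,y_Q^a(Bh_Q^\beta)^ph_Q^d$. Average over $\xi$, sum over $Q$, and apply (16). ∎

### A.7 Proof of Corollary 10

Fix a smooth density $b$ with compact support in $\{1<\|x\|_2<2\}$, and take $B$ so large that $b\in\mathcal H^\beta(B/2)$. For $R\ge1$, the densities $b_R=R^{-d}b(\cdot/R)$ and their mixtures lie in $\mathcal H^\beta(B/2)$. Constants in this proof may depend on all parameters except $n$.

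(a) We have $\Psi_{p,a}(f_0)\le\sup_{0<y\le B}\epsilon_n(y)^py^{a-1}$. This function increases up to $y_n$ and is a power of $y$ afterwards, so the supremum is $O(y_n^{p+a-1}\vee n^{-p\theta})$. Theorem 7 gives the upper bound. For the lower bound, apply Theorem 9 with $f_*=b$, and with $f_*=b_R$ where $R^{-d}=y_n$.

(b) Since $\theta/(1-\theta)=d/q_0$, Hölder's and Markov's inequalities give
$$\int\epsilon_n(f_0)\lesssim y_n^{1-\theta}\Big\{\int_{\|x\|_2\le R}(1+\|x\|_2)^{-dq/q_0}dx\Big\}^{1-\theta}+R^{-q}.$$
Take $R=y_n^{-1/(q+d)}$ and note that $y_n^{1-\theta}\asymp n^{-\theta}$. Theorem 8 then gives the three upper bounds.

For the lower bounds, take a finite mixture $f_*=\sum_{i\ge0}w_ib_{2^i}$ with $\sum_iw_i2^{iq}\le2$. Every member of $\mathcal N(f_*)$ then has $q$th moment at most $2^{q+2}$. The components have disjoint supports and $\epsilon_n(zy)\ge\min(1,z)\epsilon_n(y)$, so
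$$\int\epsilon_n(f_*)\gtrsim\sum_i2^{id}\epsilon_n(w_i2^{-id}).$$
We choose the weights as follows, with the remaining mass placed on $i=0$.

- For $q>q_0$, take $w_0=1$.
- For $q<q_0$, take $w_i=2^{-iq}$ for a single $i$ with $2^i\asymp y_n^{-1/(q+d)}$.
- For $q=q_0$, take $w_i=2^{-iq}/I$ for $1\le i\le I=\lfloor c\log n\rfloor$, with $c$ so small that $w_i2^{-id}\ge y_n$. Since $\theta(q_0+d)=d$, each of these $I$ terms equals $y_n^{1-\theta}I^{-\theta}$.

Theorem 9 now gives the three lower bounds. ∎

### A.8 Proof of Theorem 11

Here $L_0\ge1$, $U=Q_{0,0}=[0,1)^d$ and $T_0(x)=(0,x)$. For $\lambda<L_0$, use the candidate that equals $[g]_\lambda$ on $U$. Lemma 4 and (5) give
$$\mathbb E\,\mathcal E_\lambda(\hat f_\lambda)\le C\Big\{\int_U(g-f_0)^2+\frac{\lambda\,\mathcal C(\mathcal D,\mathcal W)}n\Big\}.$$
For $\lambda\ge L_0$, the null candidate gives the bound $C\lambda n^{-5}$. By (1) and Lemma 3, the risk is at most $C\sum_\lambda\lambda\,\mathbb E\,\mathcal E_\lambda(\hat f_\lambda)+2n^{-2}$. Summing the geometric series proves the theorem. ∎

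## Appendix B. Supporting lemmas

**Lemma 12 (Local structure).** *Let $f\in\mathcal P^\beta(\Omega,B)$, and let $Q$ be a dyadic cube of side $h$.*

*(a) There is a polynomial $P$ of degree at most $s$ with $|f-P|\le\bar Bh^\beta$ on $Q$.*

*Suppose in addition that $\bar Bh^\beta\le\mu/8$.*

*(b) If $\sup_Qf\ge\mu$, then $f>\mu/2$ on an open subcube of side $th$, where $t=1/\{8(s+1)^2\}$.*

*(c) If $0<\zeta\le1$ and $\sup_Qf>5(4d/\zeta)^s\mu$, then $|Q\cap\{f<3\mu\}|\le\zeta|Q|$.*

*Proof.* (a) Either $f=0$ on $Q$, or $Q\subseteq\Omega$. In the second case Taylor's formula bounds the remainder by $B(dh)^s(\sqrt d\,h)^r=\bar Bh^\beta$.

(b) On the closure $\bar Q$ we have $P\ge-\mu/8$ and $P_*:=\max P\ge7\mu/8$. Thus $\max|P|=P_*$. Let $x_*$ be a maximizer and $x\in\bar Q$. Markov's inequality for polynomials bounds the derivative of $z\mapsto P(x_*+z(x-x_*))$ on $[0,1]$ by $2s^2P_*$. Hence $P\ge3P_*/4$ on $x_*+t(\bar Q-x_*)$, and $f\ge17\mu/32$ in the interior of that cube.

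(c) The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_Q|P|\le(4d|Q|/|E|)^s\sup_E|P|$$
for a bounded convex set $Q\subset\mathbb R^d$, a subset $E$ of positive measure and a polynomial $P$ of degree at most $s$. On $E=Q\cap\{f<3\mu\}$ we have $|P|\le4\mu$. If $|E|>\zeta|Q|$, then $\sup_Qf\le5(4d/\zeta)^s\mu$, a contradiction. ∎

**Lemma 13 (Counting patterns).** *For $N\ge2$ pairs $(x_i,t_i)\in\mathbb R^{d+1}\times\mathbb R$, the logarithm of the number of vectors $(\mathbf 1\{g(x_i)>t_i\})_{i\le N}$ with $g\in\mathcal{NN}(\mathcal D,\mathcal W)$ is at most*
$$C\,\mathcal W^2\mathcal D\min\{\mathcal W\mathcal D+\log N,\ \mathcal D\log(2\mathcal W\mathcal D)\log N\}.$$

*Proof.* The networks have $\mathcal S\le4\mathcal W^2\mathcal D$ parameters. Their pseudo-dimension is at most $C\mathcal S\mathcal D\log\mathcal S$ (Bartlett et al., 2019, Theorem 7), so Sauer's lemma gives the second bound.

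For the first bound we follow Goldberg and Jerrum (1995). Fix $i$ and prescribe which of the $\mathcal W\mathcal D$ units are active. The pre-activations and $g(x_i)-t_i$ then become polynomials of degree at most $\mathcal D+1$ in the parameters. Over all $i$ and all prescriptions there are $N'=N2^{\mathcal W\mathcal D}(\mathcal W\mathcal D+1)$ such polynomials. Their signs determine the true activations, layer by layer, and hence the vector in question. These polynomials have at most $2\{2eN'(\mathcal D+1)\}^{\mathcal S}$ sign vectors (Bartlett et al., 2019, Lemma 17). Taking logarithms finishes the proof. ∎

The last lemma uses bit extraction (Bartlett et al., 1998; Yarotsky, 2018) and multiscale quantization as in Siegel (2023). We give a full proof because we need many cubes at once and explicit dependence on $d$.

**Lemma 14 (Approximation on many cubes).** *Let $K\ge1$ and $G:\{0,\dots,m-1\}\times[0,1)^d\to[-K,K]$. Suppose that for every $l\ge0$ and every dyadic subcube of side $2^{-l}$, each $G(i,\cdot)$ is uniformly within $2^{-l\beta}$ of a polynomial of degree at most $s$ on that subcube. Then for every integer $J\ge0$ and every $\eta_0>0$ there is a network $g$ with*
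$$\mathcal W\le2d+C,\qquad\mathcal D\le C_\beta^d\sqrt m\,(2^{Jd/2}+\log K),$$
*such that $|g(i,u)-G(i,u)|\le2\cdot2^{-J\beta}$ for all $i$ and all $u$ outside a set of measure at most $\eta_0$.*

*Proof.* We describe $g$ as a program on $d+O(1)$ real registers $v_i$. An instruction overwrites one register by $\ell(v)+c\,\sigma(\ell'(v))$, with $\ell$ and $\ell'$ affine. One hidden layer with units $\sigma(\pm v_i)$ and $\sigma(\ell'(v))$ executes one instruction. The width is therefore $2d+O(1)$, and the depth is the number of instructions. We use three subroutines, each with $O(1)$ reusable registers.

*Digits.* For $z\in[0,1)$, compute $\chi=\eta^{-1}\{\sigma(z-\frac12+\eta)-\sigma(z-\frac12)\}$ and replace $z$ by $2z-\chi$. Unless $z\in(\frac12-\eta,\frac12)$, this extracts the leading binary digit and shifts the others.

*Tables.* Given bits $w_0,\dots,w_{N-1}$ and an integer $0\le\iota<N$, we compute $w_\iota$ in $O(\sqrt N)$ instructions. Let $q=\lceil\sqrt N\rceil$, pad the table with zeros, and write $\iota=q\iota_1+\iota_2$ with $0\le\iota_2<q$. On integers,
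$$\mathbf 1\{\iota\ge qi\}=\sigma(\iota-qi+1)-\sigma(\iota-qi),$$
so any function of $\iota_1$ takes $O(q)$ instructions. In this way compute $\iota_2$ and $z=\sum_{i<q}2^{-i-1}w_{q\iota_1+i}$. Extract $q$ digits of $z$ with $\eta=2^{-q-1}$. This is exact because $z$ remains a multiple of $2^{-q}$. At step $i=0,\dots,q-1$, add $\sigma(\chi-|\iota_2-i|)$ to an accumulator, whose final value is $w_\iota$.

*Monomials.* Let $T(z)=2z-4\sigma(z-\frac12)$. On $[0,1]$, the function $z-\sum_{i=1}^b4^{-i}T^{\circ i}(z)$ is within $4^{-b-1}$ of $z^2$ (Yarotsky, 2017, proof of Proposition 2). Use $yz=2\{(y+z)/2\}^2-y^2/2-z^2/2$ and clip each product to $[0,1]$. For a monomial $u^\alpha$ of degree at most $s$, this produces $v\in[0,1]$ with $|v-u^\alpha|\le s4^{-b}$ in $O((s+1)b)$ instructions.

*The program.* Let $P_l$ be the piecewise polynomial approximation of $G$ at scale $2^{-l}$, and let $P_{-1}=0$. On each of the $m2^{ld}$ cells of that scale, $P_l-P_{l-1}$ is a polynomial in the local coordinates $u\in[0,1)^d$, with at most $(s+1)^d$ monomials. Its coefficients are bounded by $A_l$, where $A_0=C_\beta K$ and $A_l=C_\beta2^{-l\beta}$ for $l\ge1$. To see this, set to zero the variables absent from a given monomial, and use the equivalence of norms on polynomials of degree at most $s$ in at most $s$ variables.

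The program keeps the local coordinates, the index $\iota$ of the current cell, and a running sum. Initially $\iota=i$. To pass to the next scale, it extracts one digit $\chi$ from each coordinate and updates $\iota\leftarrow2\iota+\chi$ after each extraction. All these steps are exact outside a set of measure $dJ\eta$, which is at most $\eta_0$ for small $\eta$.

At scale $l$ the monomials are handled one at a time. Write the coefficient as $A_l(2z-1)$, where $z\in[0,1]$ depends on the cell. Let $w^{(1)},\dots,w^{(b_l)}$ be the first $b_l$ binary digits of $z$. Compute $v$ with $b=b_l$, retrieve each digit from its own table, and add
$$A_l\Big\{2\sum_{k=1}^{b_l}2^{-k}\sigma(v+w^{(k)}-1)-v\Big\}$$
to the running sum. Since $\sigma(v+w-1)=vw$ for a bit $w$, the error for this monomial is at most $(s+2)A_l2^{-b_l}$. We can therefore make the total error at scale $l$ at most $2^{-J\beta}2^{-(J-l)-1}$ with
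$$b_l\le C_\beta(d+J-l)+\mathbf 1\{l=0\}\log_2K .$$
The output is then within $2^{-J\beta}$ of $P_J$, and so within $2\cdot2^{-J\beta}$ of $G$. The number of instructions is at most
$$C_\beta^d\sum_{l=0}^Jb_l\sqrt{m2^{ld}}\le C_\beta^d\sqrt m\,(2^{Jd/2}+\log K).\qquad∎$$

## References

S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates. *Annals of Statistics*, 47, 2019.

A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 113, 1999.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

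T. Bos and J. Schmidt-Hieber. A supervised deep learning method for nonparametric density estimation. *Electronic Journal of Statistics*, 18, 2024.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

J. Chhor and A. Carpentier. Goodness-of-fit testing for Hölder-continuous densities: Sharp local minimax rates. Preprint, 2021.

I. K. Glad, N. L. Hjort, and N. G. Ushakov. Correction of density estimators that are not densities. *Scandinavian Journal of Statistics*, 30, 2003.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probability Theory and Related Fields*, 159, 2014.

M. U. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research*, 13, 2012.

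Y. Jiao, G. Shen, Y. Lin, and J. Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *Annals of Statistics*, 51, 2023.

A. Juditsky and S. Lambert-Lacroix. On minimax density estimation on $\mathbb R$. *Bernoulli*, 10, 2004.

C. Li and Y. Lin. A data-augmented contrastive learning approach to nonparametric density estimation. *Journal of Machine Learning Research*, 27:1–47, 2026.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

D. W. Müller and G. Sawitzki. Excess mass estimates and tests for multimodality. *Journal of the American Statistical Association*, 86, 1991.

T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

W. Ou and H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

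T. Patschkowski and A. Rohde. Adaptation to lowest density regions with application to support recovery. *Annals of Statistics*, 44, 2016.

W. Polonik. Density estimation under qualitative assumptions in higher dimensions. *Journal of Multivariate Analysis*, 55, 1995.

P. Reynaud-Bouret, V. Rivoirard, and C. Tuleau-Malot. Adaptive density estimation: A curse of support? *Journal of Statistical Planning and Inference*, 141, 2011.

B. Rhodes, K. Xu, and M. U. Gutmann. Telescoping density-ratio estimation. In *Advances in Neural Information Processing Systems*, 33, 2020.

M. Sart. Non linear wavelet density estimation on the real line. Preprint.

J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *Journal of Machine Learning Research*, 24, 2023.

I. Steinwart, D. Hush, and C. Scovel. A classification framework for anomaly detection. *Journal of Machine Learning Research*, 6, 2005.

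A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Whole-space approximation and regression with ReLU networks. arXiv:2612.13351, 2026.

A. Yara and Y. Terada. Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Conference on Learning Theory*, 2018.
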